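# Causality Caps the Price of Distributional Robustness in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust (DR) controller gives up nominal performance in exchange for protection against all laws in a Wasserstein ball. The available bound on this relative loss, the price of distributional robustness, is linear for small radii and quadratic for large ones. In this paper, we show that the worst-case price behaves in the opposite way and then stops growing. Let $r$ be the normalized radius, $\kappa$ the condition number of the nominal covariance, and $T$ the horizon. We prove that the largest price over all linear systems and quadratic costs is $\min\{r^2,\,r\sqrt\kappa,\,\kappa(T-1)\}$ up to universal constants, and that its supremum over all radii is exactly $\kappa(T-1)$. The linear regime and the cap are consequences of causality and do not depend on the system dimensions. We also obtain a finite-sample guarantee that holds for all radii at once and does not require the ball to contain the true law.

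## I. Introduction

Controllers for energy systems and vehicles are often designed from recorded disturbance trajectories, which may poorly represent the conditions met after deployment. Wasserstein distributionally robust (DR) control addresses this mismatch by minimizing the largest expected cost over a ball of laws around a nominal model [2]. For linear dynamics and quadratic costs, the resulting estimation and control problems are tractable [3], [4]. The radius of the ball moves the design from linear quadratic Gaussian (LQG) control toward $\mathcal H_\infty$ control.

This protection costs performance when the nominal model is accurate, as observed numerically in [5]. Martin and Belgioioso [1] call the relative loss the price of distributional robustness, and bound it by the sum of a linear and a quadratic function of the radius. Large radii matter in their setting, because a ball around an empirical law must be large to contain a high-dimensional true law. Their bound suggests that such radii are expensive. Its proof, however, applies to any family of closed-loop maps, and leaves open whether causal controllers can actually pay that much.

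In this paper, we show that they cannot. We first observe that, in coordinates that whiten the worst-case law, the DR closed loop is a triangular truncation of every other achievable closed loop. We deduce that the price is bounded, up to a constant, by the *smaller* of the two terms in [1]. We then prove that it never exceeds $\kappa(T-1)$. For white disturbances, the DR controller thus costs at most $T$ times the LQG optimum at every radius. Last, we construct scalar systems that match all three regimes up to a universal constant and approach the cap exactly.

Our analysis is also related to other studies of the tradeoff between performance and robustness. Lee et al. [6] give plant-dependent bounds for infinite-horizon state feedback and estimation against a causal adversary. For static regression, Nietert and Kuhn [7] prove regret bounds for the Wasserstein DR estimator that are quadratic in the radius. The quadratic rate at small radii is therefore expected, and our contribution lies in the other two regimes. Fiechtner and Blanchet [8] study the regret of DR control under a different ambiguity set, in which all stages share one law. In operator theory, it is known that *some* causal approximant is nearly optimal in both the $\mathcal H_2$ and $\mathcal H_\infty$ norms [9], [10], but these results do not bound the cost of the DR optimizer.

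## II. Problem Statement

We adopt the setting of [1] and consider the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\tag{1}$$

over $t=0,\dots,T-1$. The vectors $\mathbf x,\mathbf u,\mathbf y$ stack the states, inputs, and outputs, and $\xi=(x_0,w_0,\dots,w_{T-2},v_0,\dots,v_{T-1})\in\mathbb R^d$ collects the disturbances. Policies have the form $\mathbf u=K\mathbf y$, where $K$ belongs to the set $\mathcal K$ of lower block-triangular matrices. Given $\mathbf Q\succeq0$ and $\mathbf R\succ0$, the cost under a zero mean law $\mathbb P$ is

$$J(K,\mathbb P)=\mathbb E_{\mathbb P}[\mathbf x^\top\mathbf Q\mathbf x+\mathbf u^\top\mathbf R\mathbf u].$$

Let $\hat{\mathbb P}$ be a zero mean nominal law with covariance $\hat\Sigma\succ0$, for instance a centered empirical law. For $\rho>0$, let $\mathbb B^\rho(\hat{\mathbb P})$ be the set of zero mean laws within type-2 Wasserstein distance $\rho$ of $\hat{\mathbb P}$. The DR controller $K_{\rm dr}$ minimizes

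$$J_{\rm dr}(K)=\sup_{\mathbb P\in\mathbb B^\rho(\hat{\mathbb P})}J(K,\mathbb P)$$

over $\mathcal K$. Its price under a law $\mathbb P$ with nondegenerate covariance is

$$\varsigma(\mathbb P)=\frac{J(K_{\rm dr},\mathbb P)}{\min_{K\in\mathcal K}J(K,\mathbb P)}-1,$$

where we exclude the trivial case in which some controller has zero cost.

We first study the nominal price $\hat\varsigma=\varsigma(\hat{\mathbb P})$, which separates the effect of robustness from that of sampling. The price under the true law $\mathbb P^\star$ is treated in Theorem 2 and Corollary 1. Define

$$r=\frac{\rho}{\lambda_{\min}^{1/2}(\hat\Sigma)},\qquad\kappa=\frac{\lambda_{\max}(\hat\Sigma)}{\lambda_{\min}(\hat\Sigma)}.$$

In this notation, [1, Proposition 2] yields

$$\hat\varsigma\le2r\sqrt\kappa+r^2,\tag{2}$$

and [1, Theorem 1] gives a bound of the same form on $\varsigma(\mathbb P^\star)$ when the ball contains $\mathbb P^\star$.

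We define the *worst-case price* $\bar\varsigma(r,\kappa,T)$ as the supremum of $\hat\varsigma$ over all problems with horizon $T$, normalized radius at most $r$, and condition number at most $\kappa$. The system, its dimensions, and the weights are arbitrary. We ask two questions.

> 1. How does $\bar\varsigma(r,\kappa,T)$ grow with the radius?
> 2. What is the most that a DR controller can lose, at any radius?

## III. Main Results

Section III-A derives the upper bounds from the structure of the DR closed loop. Section III-B shows that they are tight and transfers them to the data-driven setting.

We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\sigma_i(\cdot)$ for singular values. The positive and negative parts of a symmetric matrix $M$ are $M_\pm\succeq0$, so that $M=M_+-M_-$.

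### A. Growth and saturation of the price

Let $\mathbf A,\mathbf B,\mathbf C$ be the block-diagonal matrices formed from (1), let $\mathbf Z$ be the block-downshift operator, and set $\Omega=(I-\mathbf Z\mathbf A)^{-1}$. The standard change of variables $U=K(I-\mathbf C\Omega\mathbf Z\mathbf BK)^{-1}$ is a bijection of $\mathcal K$; see, e.g., [4]. It expresses the closed-loop map from $\xi$ to $(\mathbf Q^{1/2}\mathbf x,\mathbf R^{1/2}\mathbf u)$ as $\Phi=G_0+HUF$, where

$$G_0=\begin{bmatrix}\mathbf Q^{1/2}\Omega&0\\0&0\end{bmatrix},\quad H=\begin{bmatrix}\mathbf Q^{1/2}\Omega\mathbf Z\mathbf B\\\mathbf R^{1/2}\end{bmatrix},\quad F=\begin{bmatrix}\mathbf C\Omega&I\end{bmatrix}.\tag{3}$$

The achievable maps thus form the affine space $\mathcal A=G_0+\mathcal V$, with $\mathcal V=\{HUF:U\in\mathcal K\}$ and $0\notin\mathcal A$. We regard $J$ and $J_{\rm dr}$ as functions of $\Phi$. If $\mathbb P$ has covariance $\Sigma$, then $J(\Phi,\mathbb P)=\|\Phi\Sigma^{1/2}\|_F^2$.

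Our first lemma recalls the known form of the worst-case law [2], [3], [7]. It holds for any affine space $\mathcal A\not\ni0$ with direction space $\mathcal V$.

**Lemma 1.** *Let $\Phi\ne0$ and $P=\Phi^\top\Phi$. There is a unique $\lambda>\|P\|_2$ such that $L=(I-P/\lambda)^{-1}\hat\Sigma^{1/2}$ satisfies $\|L-\hat\Sigma^{1/2}\|_F=\rho$, and*

$$J_{\rm dr}(\Phi)=\max_{\|\Delta\|_F\le\rho}\|\Phi(\hat\Sigma^{1/2}+\Delta)\|_F^2=\|\Phi L\|_F^2.\tag{4}$$

*Moreover, $J_{\rm dr}$ has a unique minimizer over $\mathcal A$, characterized by*

$$\langle\Phi L,VL\rangle=0\quad\text{for all }V\in\mathcal V.\tag{5}$$

*Proof.* The norm of $L-\hat\Sigma^{1/2}=P(\lambda I-P)^{-1}\hat\Sigma^{1/2}$ decreases strictly from $\infty$ to $0$ for $\lambda>\|P\|_2$. This determines $\lambda$.

For fixed $\hat\xi$, the function $\xi^\top P\xi-\lambda\|\xi-\hat\xi\|^2$ is uniquely maximized at $\xi=(I-P/\lambda)^{-1}\hat\xi$. Integrating against any coupling with transport cost at most $\rho^2$ gives $J_{\rm dr}(\Phi)\le\|\Phi L\|_F^2$. For $\|\Delta\|_F\le\rho$ and $\hat\xi\sim\hat{\mathbb P}$, the law of $(I+\Delta\hat\Sigma^{-1/2})\hat\xi$ belongs to the ball. It attains this bound exactly when $\Delta=L-\hat\Sigma^{1/2}$, which proves (4).

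The function $J_{\rm dr}$ is convex and coercive. Since the maximizer in (4) is unique, Danskin's theorem shows that its gradient at $\Phi$ is $2\Phi LL^\top$, which gives (5). Under (5), every nonzero $V\in\mathcal V$ satisfies $J_{\rm dr}(\Phi+V)\ge\|\Phi L\|_F^2+\|VL\|_F^2>J_{\rm dr}(\Phi)$. ∎

For the rest of this section, $\Phi$ denotes the DR closed loop and $P,\lambda,L$ are the associated quantities. The next lemma is where causality enters.

**Lemma 2.** *There are orthogonal projectors $\Pi_0\preceq\dots\preceq\Pi_{T-1}$, and mutually orthogonal projectors $E_0,\dots,E_{T-1}$ summing to $I$, such that the truncation $\mathcal T(Y)=\sum_{t=0}^{T-1}\Pi_tYE_t$ satisfies*

$$\Phi L=\mathcal T(GL)\quad\text{for every }G\in\mathcal A.\tag{6}$$

*Proof.* Let $\mathcal R_t$ be the range of the block columns $t,\dots,T-1$ of $H$, and let $\Pi_t$ project onto $\mathcal R_t^\perp$. Let $\mathcal C_t$ be the row space of the block rows $0,\dots,t$ of $FL$, with $\mathcal C_{-1}=\{0\}$. For $t<T$, let $E'_t$ project onto $\mathcal C_t\cap\mathcal C_{t-1}^\perp$, and let $E'_T$ project onto $\mathcal C_{T-1}^\perp$.

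Since $U$ ranges over all lower block-triangular matrices, $\mathcal VL$ is the sum over $t$ of the spaces of matrices with range in $\mathcal R_t$ and row space in $\mathcal C_t$. As $\mathcal R_t$ decreases and $\mathcal C_t$ increases with $t$, the orthogonal projection onto $\mathcal VL$ is $Y\mapsto\sum_{t<T}(I-\Pi_t)YE'_t$. By (5), $\Phi L$ is the projection of $GL$ onto the orthogonal complement of $\mathcal VL$. Hence

$$\Phi L=\sum_{t<T}\Pi_tGLE'_t+GLE'_T.$$

We have $GLE'_T=G_0LE'_T$ because $FLE'_T=0$. The last block column of $\mathbf Z\mathbf B$ vanishes, so (3) gives $\Pi_{T-1}G_0=G_0$. We may therefore take $E_{T-1}=E'_{T-1}+E'_T$ and $E_t=E'_t$ for $t<T-1$. ∎

The map $\mathcal T$ does not increase the Frobenius norm. We also need to control its action in terms of the nuclear norm. The following is a form of Matsaev's weak-type inequality for triangular truncation [11]. The proof uses the classical device of completing a positive matrix to a triangular one with the same real part; see also [12].

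**Lemma 3.** *For every $Y$ and every $h>0$,*

$$\sum_i\min\{\sigma_i^2(\mathcal T(Y)),h^2\}\le\tfrac52\,h\|Y\|_*.$$

*Proof.* Let $D_s=\Pi_s-\Pi_{s-1}$ for $s=0,\dots,T$, where $\Pi_{-1}=0$ and $\Pi_T=I$. Then $\mathcal T(Y)=\sum_{s\le t}D_sYE_t$. The matrix

$$X=\frac12\begin{bmatrix}(YY^\top)^{1/2}&Y\\Y^\top&(Y^\top Y)^{1/2}\end{bmatrix}$$

is positive semidefinite with trace $\|Y\|_*$. Decompose the space on which it acts into the ranges of $D_0,E_0,D_1,E_1,\dots,E_{T-1},D_T$, in this order. Let $\Lambda$ be the upper block-triangular matrix with the same diagonal blocks $X_{ii}$ as $X$ and with twice its blocks above the diagonal.

Then $\Lambda+\Lambda^\top=2X\succeq0$. In the original coordinates, the upper right corner of $\Lambda$ is $\mathcal T(Y)$. Therefore

$$\det(I+\mathcal T(Y)^\top\mathcal T(Y))\le\det(I+\Lambda^\top\Lambda)\le\det(I+\Lambda)^2=\prod_i\det(I+X_{ii})^2\le e^{2\|Y\|_*}.$$

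Applying this to $2Y/h$ gives $\sum_i\log(1+4\sigma_i^2(\mathcal T(Y))/h^2)\le4\|Y\|_*/h$. The claim follows from $\log(1+4z)\ge\min\{z,1\}\log5$ for $z\ge0$ and $\log5>8/5$. ∎

We can now replace the sum in (2) by a minimum.

**Theorem 1.** *For every system, horizon, and radius,*

$$\hat\varsigma\le\min\{6r^2,\;4r\sqrt\kappa\}.$$

*Proof.* Let $G$ minimize $J(\cdot,\hat{\mathbb P})$ over $\mathcal A$, and let $\Delta=L-\hat\Sigma^{1/2}$. By rescaling the disturbances, the radius, and the weights, we may assume that $\lambda_{\min}(\hat\Sigma)=1$ and $J(G,\hat{\mathbb P})=1$. Then $\|\Delta\|_F=r$ and $\|G\|_F\le1$.

We begin with a coarse estimate. Let $z$ be a top right singular vector of $\Phi$. Evaluating the maximand in (4) at the perturbation $rzz^\top\hat\Sigma^{1/2}/\|\hat\Sigma^{1/2}z\|$ gives the first inequality in

$$1+\hat\varsigma+(2r+r^2)\|\Phi\|_2^2\le J_{\rm dr}(\Phi)\le J_{\rm dr}(G)\le(1+r)^2.$$

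Consequently,

$$\hat\varsigma\le2r+r^2,\qquad\|\Phi\|_2\le1,\qquad\|\Phi L\|_F\le1+r.\tag{7}$$

For the quadratic bound, let $V=\Phi-G$. Optimality of $G$ gives $\hat\varsigma=\|V\hat\Sigma^{1/2}\|_F^2=\langle V\hat\Sigma^{1/2},\Phi\hat\Sigma^{1/2}\rangle$. Subtracting (5) and using (7), we obtain

$$\hat\varsigma=-\langle V\Delta,\Phi L\rangle-\langle V\hat\Sigma^{1/2},\Phi\Delta\rangle\le\sqrt{\hat\varsigma}\,\big(r(1+r)+r\big).$$

Thus $\hat\varsigma\le r^2(2+r)^2\le6r^2$ for $r\le2/5$. For $r\ge2/5$, the bound $6r^2$ follows from (7).

For the linear bound, use (6) to write

$$\Phi L=\mathcal T(G\hat\Sigma^{1/2})+\Theta,\qquad\Theta=\mathcal T(G\Delta).$$

The first term has Frobenius norm at most one. The adversary's contribution is small in the nuclear norm before truncation, since $\|G\Delta\|_*\le\|G\|_F\|\Delta\|_F\le r$.

Set $h^2=3\kappa/5$. Let $k$ be the number of singular values of $\Theta$ that exceed $h$, and let $\Xi$ project onto the corresponding right singular vectors. By (7), $\|\Phi\hat\Sigma^{1/2}\Xi\|_F^2\le k\kappa$. On the complement we use the identity $\Phi\hat\Sigma^{1/2}=(I-\Phi\Phi^\top/\lambda)\Phi L$, whose first factor is a contraction. This yields

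$$\begin{aligned}1+\hat\varsigma&\le k\kappa+\big(1+\|\Theta(I-\Xi)\|_F\big)^2\\&\le\tfrac52+\tfrac53\big(kh^2+\|\Theta(I-\Xi)\|_F^2\big)\\&=\tfrac52+\tfrac53\sum_i\min\{\sigma_i^2(\Theta),h^2\}\le\tfrac52+\tfrac{13}4r\sqrt\kappa,\end{aligned}$$

where the last step uses Lemma 3 and $\frac{25}6\sqrt{3/5}<\frac{13}4$. Hence $\hat\varsigma\le4r\sqrt\kappa$ whenever $r\sqrt\kappa\ge2$. Otherwise $r\le2$, and (7) gives $\hat\varsigma\le4r$. ∎

Theorem 1 is uniform in the horizon. Our next result uses the number of blocks in Lemma 2 to remove the dependence on the radius. Its first step adapts an averaging argument that Elphick and Wocjan [13] used to bound chromatic numbers of graphs, together with a special case of Rotfel'd's trace inequality.

**Theorem 2.** *For every $\rho>0$, every $K\in\mathcal K$, and every zero mean law $\mathbb P$ with covariance $\Sigma$,*

$$J(K_{\rm dr},\mathbb P)-J(K,\mathbb P)\le(T-1)\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\hat\Sigma)}J(K,\hat{\mathbb P}).\tag{8}$$

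*In particular, $\hat\varsigma\le\kappa(T-1)$.*

*Proof.* Let $G$ be the closed loop of $K$ and let $\Gamma=G^\top G$. By rescaling, we may assume that $\lambda=1$ and $\lambda_{\min}(\hat\Sigma)=1$. Then $0\preceq P\prec I$ and $L^{-1}=\hat\Sigma^{-1/2}(I-P)$. Define $M=L^\top(P-\Gamma)L$ and $\phi(s)=s/(1+s)$. We show that

$$\operatorname{Tr}(P-\Gamma)_+\overset{(a)}\le\operatorname{Tr}\phi(M_+)\overset{(b)}\le(T-1)\operatorname{Tr}\phi(M_-)\overset{(c)}\le(T-1)\operatorname{Tr}(\hat\Sigma\Gamma).$$

This implies (8), because $\operatorname{Tr}(\Sigma(P-\Gamma))\le\lambda_{\max}(\Sigma)\operatorname{Tr}(P-\Gamma)_+$.

We start with $(b)$. By (6),

$$E_tME_t=-(GLE_t)^\top(I-\Pi_t)(GLE_t)\preceq0.$$

The unitary matrix $W=\sum_te^{2\pi\mathrm it/T}E_t$ therefore satisfies $\sum_{j=0}^{T-1}W^jMW^{-j}=T\sum_tE_tME_t\preceq0$. It follows that $M\preceq S$, where $S=\sum_{j=1}^{T-1}S_j$ and $S_j=W^jM_-W^{-j}\succeq0$. By Weyl's monotonicity theorem,

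$$\operatorname{Tr}\phi(M_+)\le\operatorname{Tr}\phi(S)=\sum_j\operatorname{Tr}\big(S_j(I+S)^{-1}\big)\le\sum_j\operatorname{Tr}\big(S_j(I+S_j)^{-1}\big).$$

Each of the $T-1$ terms on the right equals $\operatorname{Tr}\phi(M_-)$.

To prove $(a)$, suppose that the $k$th largest eigenvalue $q$ of $P-\Gamma$ is positive, and note that $q<1$. On a subspace of dimension $k$, every unit vector $x$ satisfies $x^\top Px\ge x^\top(P-\Gamma)x\ge q$. The vector $y=L^{-1}x$ then satisfies $y^\top My\ge q$ and

$$\|y\|^2\le x^\top(I-P)^2x\le x^\top(I-P)x\le1-q.$$

By the Courant–Fischer theorem, the $k$th largest eigenvalue of $M$ is at least $q/(1-q)=\phi^{-1}(q)$. Summing over $k$ proves $(a)$.

To prove $(c)$, suppose that the $k$th largest eigenvalue $\mu$ of $M_-$ is positive. On a subspace of dimension $k$, we have $-y^\top My\ge\mu\|y\|^2$. Take a nonzero $y$ in this subspace, scaled so that $x=Ly$ satisfies $\|\hat\Sigma^{-1/2}x\|=1$. Let $f=x^\top Px$ and $g=x^\top\Gamma x$. Then

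$$g-f\ge\mu\|y\|^2,\qquad\|y\|\ge1-\|Px\|\ge1-\sqrt f.$$

We claim that $g\ge\phi(\mu)$. This is clear if $g\ge1$. Otherwise $f<g<1$, and

$$\mu(1-\sqrt f)^2(1-g)\le(g-f)(1-g)=g(1-\sqrt f)^2-(g-\sqrt f)^2.$$

Dropping the last term gives $\mu(1-g)\le g$, as claimed. By the Courant–Fischer theorem, the $k$th largest eigenvalue of $\hat\Sigma^{1/2}\Gamma\hat\Sigma^{1/2}$ is at least $\phi(\mu)$. Summing over $k$ proves $(c)$. ∎

**Remark 1.** By (4), $J_{\rm dr}(G)^{1/2}$ differs from $\rho\|G\|_2$ by at most $J(G,\hat{\mathbb P})^{1/2}$. As $\rho\to\infty$, the limit points of the DR closed loops therefore minimize the induced norm over $\mathcal A$. Taking $\hat\Sigma=I$ in Theorem 2 shows that every system admits an exactly $\mathcal H_\infty$-optimal controller whose LQG cost is at most $T$ times the minimum.

### B. Tightness and finite-sample guarantees

The three upper bounds describe the worst-case price up to a constant factor, and the cap is exact. This answers both questions of Section II.

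**Theorem 3.** *There is a universal constant $\underline c>0$ such that, for all $r>0$, $\kappa\ge1$, and $T\ge2$,*

$$\underline c\,\min\{r^2,r\sqrt\kappa,\kappa(T-1)\}\le\bar\varsigma(r,\kappa,T)\le\min\{6r^2,4r\sqrt\kappa,\kappa(T-1)\}.$$

*Moreover,*

$$\lim_{r\to\infty}\bar\varsigma(r,\kappa,T)=\kappa(T-1).$$

*Both statements remain true if the supremum defining $\bar\varsigma$ is restricted to scalar systems with diagonal $\mathbf Q$, $\mathbf R$, and $\hat\Sigma$.*

The upper bound combines Theorems 1 and 2. We defer the lower bounds to the Appendix.

The worst-case price is thus quadratic up to $r\approx\sqrt\kappa$, linear up to $r\approx\sqrt\kappa\,(T-1)$, and of constant order afterwards. A tolerance $\hat\varsigma\le\epsilon$ is met on every system if $r\le\max\{\sqrt{\epsilon/6},\,\epsilon/(4\sqrt\kappa)\}$. It is met on every system at every radius if and only if $\epsilon\ge\kappa(T-1)$.

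We now let $\hat{\mathbb P}$ be the centered empirical law of $N$ independent samples from a zero mean law $\mathbb P^\star$ with covariance $\Sigma^\star\succ0$. Suppose that all unit projections of $(\Sigma^\star)^{-1/2}\xi$ have subgaussian norm at most $\psi$. Standard concentration bounds for the sample second moment and the sample mean [14, Chapter 4] provide a universal constant $\bar c$ with the following property. If $\zeta\in(0,1)$ and

$$\eta=\bar c\,\psi^2\sqrt{\frac{d+\log(4/\zeta)}N}\le\frac12,$$

then, with probability at least $1-\zeta$,

$$(1-\eta)\Sigma^\star\preceq\hat\Sigma\preceq(1+\eta)\Sigma^\star.\tag{9}$$

**Corollary 1.** *Under these assumptions, with probability at least $1-\zeta$, simultaneously for all $\rho>0$,*

$$\varsigma(\mathbb P^\star)\le8\eta^2+6\min\{6r^2,4r\sqrt\kappa,\kappa(T-1)\}.$$

*Proof.* We work on the event (9). Write $\langle X,Y\rangle_\star=\operatorname{Tr}(X\Sigma^\star Y^\top)$, and define $\langle\cdot,\cdot\rangle_\wedge$ likewise with $\hat\Sigma$. Let $G^\star$ and $G$ be the elements of $\mathcal A$ of least norm for these two inner products, and let $D=G-G^\star$. Since $\langle D,G^\star\rangle_\star=\langle D,G\rangle_\wedge=0$,

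$$\tfrac12\|D\|_\star^2\le\|D\|_\wedge^2=\langle D,G^\star\rangle_\star-\langle D,G^\star\rangle_\wedge\le\eta\|D\|_\star\|G^\star\|_\star.$$

In addition, $\|\Phi-G\|_\star^2\le2\hat\varsigma\|G\|_\wedge^2\le3\hat\varsigma\|G^\star\|_\star^2$. Hence

$$\varsigma(\mathbb P^\star)=\frac{\|\Phi-G^\star\|_\star^2}{\|G^\star\|_\star^2}\le\big(2\eta+\sqrt{3\hat\varsigma}\big)^2\le8\eta^2+6\hat\varsigma,$$

and Theorems 1 and 2 apply. ∎

To compare with [1], let $\mathbb P^\star$ be standard Gaussian, as in the experiments there. By the Gaussian rate-distortion bound [15], every law on $N$ points is at Wasserstein distance at least $\sqrt d\,N^{-1/d}$ from $\mathbb P^\star$. If $N$ is polynomial in $d$, coverage thus requires a radius of order at least $\sqrt d$. At $\rho\asymp\sqrt d$, the bound of [1] is of order $d$, whereas Corollary 1 gives order $\min\{\sqrt d,T\}$.

## IV. Examples

We give two examples that can be solved by hand. The first shows that a simple time-invariant system comes within a logarithmic factor of the cap. The second shows that our bounds need the causal structure.

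**An integrator.** Consider $x_{t+1}=x_t+u_t+w_t$ with cost $x_{T-1}^2+\sum_tu_t^2$, and let $\xi=(x_0,w_0,\dots,w_{T-2})$ have identity covariance. The state is measured exactly, which is the limit $C_t\to\infty$ of (1). The Riccati recursion gives the optimal nominal cost $\sum_{k=1}^T1/k$.

The policy with $u_t=-x_t$ for $t\le T-2$ and $u_{T-1}=0$ has cost $\|\xi\|^2$. By Remark 1, every limit point of the DR closed loops as $\rho\to\infty$ therefore satisfies $P\preceq I$.

For $t=0,\dots,T-1$, let $\xi^{(t)}$ consist of $t$ zeros followed by $T-t$ ones. Under this disturbance, causality forces $u_0=\dots=u_{t-1}=0$, so $x_{T-1}-\sum_{s=t}^{T-2}u_s=T-t$. By the Cauchy–Schwarz inequality, the cost is at least $T-t=\|\xi^{(t)}\|^2$. These $T$ independent vectors thus lie in the kernel of $I-P$, and $P=I$. We conclude that

$$\lim_{\rho\to\infty}\hat\varsigma=\frac{T}{\sum_{k=1}^T1/k}-1\sim\frac T{\log T}.$$

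**An affine family without causal structure.** Let $\hat\Sigma=I$, and replace $\mathcal A$ by the line

$$\Phi(\theta)=\operatorname{diag}\big(1-\theta,\;\theta(1+r)k^{-1/2}I_k\big),\qquad\theta\in\mathbb R.$$

As $k\to\infty$, (4) shows that $J_{\rm dr}$ converges locally uniformly to $(1+r)^2((1-\theta)^2+\theta^2)$. The DR solution thus tends to $\theta=1/2$, which has nominal cost $(1+(1+r)^2)/4$, while $\theta=0$ has nominal cost one. The price grows quadratically even though $\kappa=1$. No argument that applies to arbitrary affine families can therefore improve the large-radius exponent in (2).

## V. Conclusion

We determined the worst-case price of Wasserstein distributional robustness in finite-horizon linear quadratic control, up to a universal constant, as a function of the radius, the conditioning, and the horizon. Causality makes the price linear at large radii and caps it at exactly $\kappa(T-1)$. The upper bounds carry over to data-driven designs, up to a constant factor and a sampling term of order $d/N$. It remains open to find the best constant in the linear regime, and to decide whether a similar cap holds for decentralized controllers.

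## Appendix

*Proof of the lower bounds in Theorem 3.* We first reduce the problem to a model without process noise. We then prescribe the matrix $\Phi L$ and construct a system for which it arises from the DR solution. Finally, we treat small radii and combine the estimates.

**Step 1: A reduced model.** Fix $1\le\ell\le T-1$ and $b,c\in\mathbb R^\ell$, with entries indexed from zero. Let $e_0$ be the first coordinate vector of $\mathbb R^{\ell+1}$. Consider the nominal covariance $\operatorname{diag}(1,\kappa I_\ell)$ and the affine family

$$e_0e_0^\top+H_bUF_c,\qquad H_b=\begin{bmatrix}b^\top\\I\end{bmatrix},\quad F_c=\begin{bmatrix}c&I\end{bmatrix},\tag{10}$$

where $U\in\mathbb R^{\ell\times\ell}$ is lower triangular. This family does not contain zero. We claim that its nominal price at any radius $\rho\le r$ is at most $\bar\varsigma(r,\kappa,T)$.

Set $b_t=c_t=0$ for $t\ge\ell$. For $\omega>0$, take the scalar system with

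$$A_0=\omega,\quad C_0=c_0,\qquad A_t=1,\quad C_t=c_t/\omega\quad(t\ge1),\qquad B_t=\omega b_t,$$

and cost $x_{T-1}^2/\omega^2+\sum_tu_t^2$. Let the disturbances be independent, with variance $\kappa$ for each $v_t$ and variance one otherwise. In the coordinates $\tilde x_0=x_0$ and $\tilde x_t=x_t/\omega$ for $t\ge1$, the system reads

$$\tilde x_{t+1}=\tilde x_t+b_tu_t+w_t/\omega,\qquad y_t=c_t\tilde x_t+v_t.$$

As $\omega\to\infty$, the matrices (3) converge. By (4), the nominal and DR costs converge locally uniformly as functions of $U$. Both are at least $\|U\|_F^2$, because $U$ is a block of the closed loop. Their minimizers therefore converge to the unique minimizers of the limiting costs, and the prices converge as well.

In the limit, the process noise has no effect. The inputs $u_t$ with $t\ge\ell$ only add cost, so they vanish at both optima. Deleting the zero rows and columns of the closed loop leaves (10), and changes neither cost since the covariance is diagonal. This proves the claim.

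**Step 2: Prescribing the worst-case closed loop.** Fix $\tau\in(0,1/2]$. Set $a_t=1-\tau+\tau t/\ell$ for $t=0,\dots,\ell$, and $b_t=(1/a_t-1/a_{t+1})^{1/2}$ for $t<\ell$. Let $\mathcal R_t$ be the span of the columns $t,\dots,\ell-1$ of $H_b$, with $\mathcal R_\ell=\{0\}$. Let $h_t$ be the projection of $e_0$ onto $\mathcal R_t^\perp$. Then

$$\|h_t\|^2=\Big(1+\sum_{s\ge t}b_s^2\Big)^{-1}=a_t,\qquad h_s^\top h_t=a_{\min\{s,t\}},$$

where the second identity holds because the subspaces are nested.

Define the square matrix $Y=\gamma\,[h_0,\dots,h_\ell]$ with $\gamma=r/\sqrt{\ell+1}$. It satisfies $\|Y\|_F\le r$ and $h_0^\top Y=\gamma a_0\mathbf 1^\top$. For any $y\in\mathbb R^{\ell+1}$, the tail sums $z_t=\sum_{s\ge t}y_s$ satisfy $\|y\|\le2\|z\|$. Since $a_0\ge\tau/\ell$,

$$\|Yy\|^2=\gamma^2\Big(a_0z_0^2+\frac\tau\ell\sum_{t\ge1}z_t^2\Big)\ge\frac{r^2\tau}{4\ell(\ell+1)}\|y\|^2.$$

Hence $\sigma_{\min}(Y)\ge r\sqrt\tau/(3\ell)$.

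**Step 3: Constructing the system.** For $e\in\mathbb R^{\ell+1}$ with $\|e\|\le1$, define

$$\Sigma_e=\kappa I-(\kappa-1)ee^\top,\quad\Psi_e=Y\Sigma_e^{-1/2},\quad\Phi_e=2\Psi_e\big(I+(I+4\Psi_e^\top\Psi_e)^{1/2}\big)^{-1}.$$

The last formula replaces each singular value $\sigma$ of $\Psi_e$ by the solution $x\in(0,1)$ of $x/(1-x^2)=\sigma$. This solution satisfies $x\ge\sigma/(1+\sigma)$. Since $I\preceq\Sigma_e\preceq\kappa I$, we obtain

$$\Phi_e(I-\Phi_e^\top\Phi_e)^{-1}=\Psi_e,\qquad\|\Phi_e\|_2<1,\qquad\sigma_{\min}(\Phi_e)\ge\nu:=\Big(1+\frac{3\ell\sqrt\kappa}{r\sqrt\tau}\Big)^{-1}.\tag{11}$$

The map $e\mapsto\Phi_e^\top h_0/\|\Phi_e^\top h_0\|$ is continuous from the closed unit ball to the unit sphere. By Brouwer's theorem, it has a fixed point $e$, which is a unit vector. For this $e$, write

$$\Phi=\Phi_e,\qquad\hat\Sigma=\Sigma_e,\qquad L=(I-\Phi^\top\Phi)^{-1}\hat\Sigma^{1/2}.$$

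By (11), $\Phi L=Y$ and $L-\hat\Sigma^{1/2}=\Phi^\top Y$. Thus $L$ is the matrix of Lemma 1, with $\lambda=1$, for the radius $\rho=\|\Phi^\top Y\|_F\in(0,r]$.

The identity $h_0^\top\Phi=\gamma a_0\mathbf 1^\top L^{-1}$ and the fixed point property give

$$\gamma\mathbf 1^\top L^{-1}=qe^\top,\qquad0<q=\frac{h_0^\top\Phi e}{a_0}\le\frac{\|\Phi e\|}{\sqrt{a_0}}.\tag{12}$$

Let $\tilde F=[I_\ell,\,0]L^{-1}$, and let $\mathcal A$ be the set of matrices $qe_0e^\top+H_bU\tilde F$ with $U$ lower triangular.

We first check that $\mathcal A$ is an instance of (10). By (12), $e^\top$ and the rows of $\tilde F$ are linearly independent. Applying the Gram–Schmidt process to them in this order gives an orthogonal matrix $O$ with first column $e$ such that $\tilde FO=[\tilde c,\,D]$, where $D$ is lower triangular and invertible. Then $q^{-1}\mathcal AO$ is the family (10) with $c=D^{-1}\tilde c$, and $O^\top\hat\Sigma O=\operatorname{diag}(1,\kappa I_\ell)$. Neither the rotation nor the scaling changes the price.

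We next check that $\Phi$ is the DR solution over $\mathcal A$. Since $h_t-e_0\in\mathcal R_t$, we have $Y=\gamma e_0\mathbf 1^\top+H_bU[I_\ell,\,0]$ for some lower triangular $U$. Hence $\Phi=YL^{-1}\in\mathcal A$. For any direction $V=H_bU\tilde F$, column $t$ of $VL$ lies in $\mathcal R_t$ and is orthogonal to column $t$ of $\Phi L=Y$. Condition (5) therefore holds.

By (11), the nominal cost of $\Phi$ is

$$\|\Phi e\|^2+\kappa\|\Phi(I-ee^\top)\|_F^2\ge\|\Phi e\|^2+\kappa\ell\nu^2.$$

The choice $U=0$ has nominal cost $q^2\le\|\Phi e\|^2/(1-\tau)$. Since $\|\Phi e\|\le1$, Step 1 gives

$$1+\bar\varsigma(r,\kappa,T)\ge(1-\tau)\left(1+\kappa\ell\Big(1+\frac{3\ell\sqrt\kappa}{r\sqrt\tau}\Big)^{-2}\right).\tag{13}$$

Take $\ell=T-1$, let $r\to\infty$, and then let $\tau\to0$. Together with Theorem 2, this proves that $\bar\varsigma(r,\kappa,T)\to\kappa(T-1)$.

**Step 4: Small radii.** Take $\ell=1$, $b=c=1$, and identity covariance in (10), so that

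$$\Phi=\begin{bmatrix}1+U&U\\U&U\end{bmatrix},\qquad\|\Phi\|_F^2=\frac34+\frac{(1+4U)^2}4.$$

As $\rho\to0$, the DR solution tends to $U=-1/4$, where $\|P\|_F^2=7/16$ and $\mathbf 1^\top\Phi^3\mathbf 1=1/4$. Lemma 1 gives $1/\lambda\sim4\rho/\sqrt7$. Condition (5) reads $\mathbf 1^\top\Phi(I-\Phi^2/\lambda)^{-2}\mathbf 1=0$, and hence

$$1+4U=-\frac2\lambda\mathbf 1^\top\Phi^3\mathbf 1+O(\lambda^{-2})\sim-\frac1{2\lambda}.$$

The price is therefore $(1+4U)^2/3\sim\frac4{21}\rho^2$. Since $\bar\varsigma$ is nondecreasing in $r$ and $\kappa$, there is a universal $c'>0$ such that

$$\bar\varsigma(r,\kappa,T)\ge c'\min\{r^2,1\}.\tag{14}$$

**Step 5: Combining the estimates.** Let $\mu=\min\{r^2,r\sqrt\kappa,\kappa(T-1)\}$ and take $\tau=1/4$ in (13).

- If $r<\sqrt\kappa$, choose $\ell=1$. Then $\kappa\ell\nu^2\ge r^2/49$.
- If $r\ge\sqrt\kappa$, choose $\ell=\min\{\lfloor r/\sqrt\kappa\rfloor,T-1\}$. Then $\kappa\ell\nu^2\ge\kappa\ell/49\ge\mu/98$.

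In both cases, $\bar\varsigma\ge\mu/131-1/4$. This is at least $\mu/262$ when $\mu\ge66$. When $\mu<66$, (14) gives $\bar\varsigma\ge c'\mu/66$. The lower bound follows with $\underline c=\min\{1/262,\,c'/66\}$. ∎
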